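\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\title{\sffamily Reusing dual constraints can slow iterative regularization:\\ sharp worst-case rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

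\begin{document}
\maketitle

\begin{abstract}
Iterative regularization solves a linear inverse problem by stopping an optimization method before it fits the noise. Vega, Molinari, Rosasco and Villa proposed to speed up a primal-dual method of this kind by projecting its dual variable onto constraints that every dual solution satisfies. At noise level $\delta$, they proved that early stopping gives a Lagrangian gap $O(\delta)$ and a residual $O(\sqrt\delta)$. We determine how far this can be improved, for fixed step sizes and zero initialization, in the worst case over operators and saddle points of bounded norm. The best attainable sum of gap and residual has order $\delta^{1/2}$ for general convex regularizers and $\delta^{2/3}$ for uniformly coercive ones. Without the projections it has order $\delta$. The lower bounds hold for all convex combinations of the primal iterates, and hence for every stopping rule. The exponent $2/3$ occurs for the $\ell^1$-norm with $5\times5$ matrices that depend on $\delta$. Up to a logarithm, it also occurs for one fixed compact operator with another coercive regularizer. For half-space constraints such as those of the $\ell^1$-norm, we show that adding the multipliers of the projections to the output restores the order $\delta$.
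\end{abstract}

\section{Introduction}

Compressed sensing, image restoration and many learning tasks lead to a linear equation $Ax=b$ whose right-hand side is known only up to an error of size $\delta$. A convex regularizer $J$ selects the desired solution. Tikhonov regularization adds a multiple of $J$ to a least squares term \cite{EHN}. If a Lagrange multiplier exists and the parameter is well chosen, both the Lagrangian gap, which is a Bregman distance, and the residual $\|Ax-b\|$ are $O(\delta)$ \cite{BO,GHS}.

Iterative regularization instead minimizes $J$ under the noisy constraint and stops early. When $J$ is merely convex, this can be done with a primal-dual method \cite{CP,MMRV1,MMRV2}. Vega, Molinari, Rosasco and Villa \cite{VMRV} add to each iteration an \emph{activation}, a step that uses redundant information about the solutions. A primal activation moves the primal variable towards the noisy equations. A dual activation moves the dual variable towards the feasible set of the dual problem. In both cases they bound the gap and the \emph{squared} residual of the average of $N$ iterates by $O(N^{-1}+N\delta^2)$. For $N\asymp\delta^{-1}$ the gap matches Tikhonov regularization, but the bound on the residual is only $O(\sqrt\delta)$.

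We ask whether this square root is an artifact of the analysis. For primal activations it is, by a standard telescoping argument. Dual activations look even safer, since they use exact constraints and never increase the distance to a dual solution. We show that they nevertheless change the order of the method, by an amount that depends on the growth of $J$.

Table~\ref{tab} gives the results for the error $E=\text{gap}+\text{residual}$. For general $J$, the feasibility bound of \cite{VMRV} is sharp. For coercive $J$, its noise term improves from $N\delta^2$ to $N\delta^3$, so it pays to iterate longer than \cite{VMRV} prescribes. The error then saturates at $\delta^{2/3}$. The matching example uses the $\ell^1$-norm and the dual activation tested in \cite{VMRV}. In both cases the whole convex hull of the primal iterates obeys the lower bound. A corrected average, which leaves this hull, recovers the order $\delta$.

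\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Error of the $N$-th average & Best $N$ & Best error\\
\midrule
Dual activations, convex $J$ & $\Theta(N^{-1/2}+N^{1/2}\delta)$ & $\delta^{-1}$ & $\Theta(\delta^{1/2})$\\
Dual activations, coercive $J$ & $\Theta(N^{-1/2}+N\delta^2)$ & $\delta^{-4/3}$ & $\Theta(\delta^{2/3})$\\
No or primal activations & $O(N^{-1}+N\delta^2)$ & $\delta^{-1}$ & $\Theta(\delta)$\\
Dual half-spaces, corrected & $O(N^{-1}+N\delta^2)$ & $\delta^{-1}$ & $\Theta(\delta)$\\
\bottomrule
\end{tabular}
\caption{Worst-case orders for $N\le\delta^{-2}$, with fixed step sizes, zero initialization, $\|A\|\le1$ and a saddle point of bounded norm. The coercivity constant and the noise constant of the primal activations are fixed.}
\label{tab}
\end{table}

\paragraph{Related works.}
Activations were introduced for exact data in \cite{BL,BDV} and studied under noise in \cite{VMRV}. We quote the latter with the numbering of its arXiv version. For the method without activations, \cite{MMRV1,MMRV2} prove bounds of the same order as \cite{VMRV}, and \cite{MBR} extends the Bregman estimates to other data fidelities and to Banach spaces. Malitsky \cite{Mal} obtains an $O(1/N)$ residual for exact data by writing the dual variable as a sum of residuals. A continuous dual flow attains gap and residual $O(\delta)$ under noise \cite{AMRV}. The third row of Table~\ref{tab} adapts these arguments and serves as a benchmark.

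Ouyang and Xu \cite{OX} prove lower bounds of order $1/N$ for general first-order methods with linear constraints. These do not distinguish methods with and without activations. Closer to our examples, Chen, Sun, Yuan, Zhang and Zhao \cite{CSYZZ} construct problems of fixed dimension, depending on $N$, on which averaged ADMM-type iterates have KKT residual of order $N^{-1/2}$. Our bounds concern the equation residual, which is $O(1/N)$ for exact data until the activation is added. We know of no earlier lower bound for dual activations. Our proofs use the proximal point form of primal-dual methods due to He and Yuan \cite{HY}. The idea of storing multipliers of half-space projections goes back to Hildreth \cite{Hil}.

Sections~\ref{s:not} and~\ref{s:prob} fix the notation and recall the algorithm. Section~\ref{s:main} states the sharp rates, and Section~\ref{s:impl} explains how to recover the order $\delta$. Section~\ref{s:ex} describes the examples. After some conclusions, Section~\ref{s:proofs} collects the proofs.

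\section{Notation and background}\label{s:not}

Let $\cX$ and $\cY$ be real Hilbert spaces. We write $\Gamma_0(\cX)$ for the proper lower semicontinuous convex functions on $\cX$. For $J\in\Gamma_0(\cX)$, the conjugate is $J^*$ and $\prox_{\tau J}=(\Id+\tau\partial J)^{-1}$. A closed convex set $S$ has indicator $\iota_S$ and projection $P_S$. See \cite{BC} for these notions.

The recession function $J^\infty(d)=\sup\{\ip gd: g\in\dom J^*\}$ is sublinear. Since $J=J^{**}$,
\begin{equation}\label{e:rec}
J(x+d)\le J(x)+J^\infty(d).
\end{equation}
For $\kappa>0$, we call $J$ \emph{$\kappa$-coercive} if $J-\kappa\|\cdot\|$ is bounded below. In that case $\dom J^*$ contains the closed ball of radius $\kappa$ around $0$. The $\ell^1$-norm is $1$-coercive in every dimension.

The letters $c,C$, and the constants implicit in $O(\cdot)$ and $\asymp$, are positive and may change from line to line. Unless otherwise stated, they depend only on the parameters $\tau,\gamma,R$ introduced below, and on $\kappa$ or $e$ in statements that involve them.

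\section{Main problem and algorithm}\label{s:prob}

Given a bounded linear operator $A\colon\cX\to\cY$ and $J\in\Gamma_0(\cX)$, consider
\begin{equation}\tag{$\mathcal P$}
\min_{x\in\cX}J(x)\quad\text{subject to}\quad Ax=b.
\end{equation}
A saddle point $z^*=(x^*,u^*)$ of the Lagrangian $\mathcal L(x,u)=J(x)+\ip u{Ax-b}$ satisfies $Ax^*=b$ and $-A^*u^*\in\partial J(x^*)$. An \emph{instance} with noise level $\delta\in[0,1]$ consists of $A$, $J$, a saddle point, and a datum $b^\delta$ with $\|b^\delta-b\|\le\delta$. Set
\[
G(x)=J(x)-J(x^*)+\ip{u^*}{Ax-b},\qquad E(x)=G(x)+\|Ax-b\|.
\]
The function $G$ is convex and nonnegative. It equals the Lagrangian gap $\mathcal L(x,u^*)-\mathcal L(x^*,u)$ for every $u$. The gap alone does not identify solutions: if $J$ is a norm, then $G(0)=0$. In contrast, $E(x)=0$ exactly when $x$ solves $(\mathcal P)$.

The dual problem is to minimize $J^*(-A^*u)+\ip ub$. Its solutions, for exact or noisy data, belong to the convex set
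\[
D=\overline{\{u\in\cY: -A^*u\in\dom J^*\}},
\]
which does not depend on the datum.

\subsection{Dual-primal splitting with activations}

Starting from $x^0=0$ and $v^0=\bar v^0=0$, the dual-primal algorithm of \cite{VMRV} with scalar step sizes is
\begin{equation}\tag{DPA}\label{DPA}
\begin{aligned}
x^{k+1}&=\prox_{\tau J}(x^k-\tau A^*\bar v^k),&
u^{k+1}&=v^k+\gamma(Ax^{k+1}-b^\delta),\\
v^{k+1}&=T_{k+1}u^{k+1},&
\bar v^{k+1}&=v^{k+1}+u^{k+1}-v^k.
\end{aligned}
\end{equation}
The maps $T_k$ are the activations, and $T_k=\Id$ gives the plain method. We write
\[
r^k=Ax^k-b^\delta,\qquad X^N=\frac1N\sum_{k=1}^Nx^k,\qquad \cC=\conv\{x^k:k\ge1\}.
\]

\begin{assumption}\label{ass}
Throughout the paper:
\begin{enumerate}
\item[(A1)] $\|A\|\le1$, and the step sizes $\tau,\gamma>0$ satisfy $\tau\gamma<1$;
\item[(A2)] $\|x^*\|\le R$ and $\|u^*\|\le R$;
\item[(A3)] $\|T_ku-w\|\le\|u-w\|$ for all $k\ge1$, $u\in\cY$ and $w\in D$.
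\end{enumerate}
\end{assumption}

\begin{remark}[Admissible activations]
Condition (A3) holds for $P_D$ and for compositions of projections onto closed convex sets containing $D$. For $J=\|\cdot\|_1$ on $\R^p$, the set $D$ is the intersection of the slabs $D_j=\{u:|\ip{A_j}u|\le1\}$, where $A_j$ is the $j$-th column of $A$ \cite[Example~5.6]{VMRV}. A \emph{sweep} projects once onto each slab, in any order. The method (DPS) in the experiments of \cite{VMRV} performs a randomly ordered sweep at every iteration.
\end{remark}

\section{Main results}\label{s:main}

We begin with the upper bounds. Estimate \eqref{e:old} is that of \cite[Theorem~4.2]{VMRV}, and \eqref{e:new} improves it.

\begin{theorem}\label{t:upper}
Under Assumption~\ref{ass}, for every $N\ge1$,
\begin{equation}\label{e:old}
G(X^N)+\|AX^N-b\|^2\le C\big(N^{-1}+N\delta^2\big).
\end{equation}
If $J$ is $\kappa$-coercive, then also
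\begin{equation}\label{e:new}
\|AX^N-b\|^2\le C\big(N^{-1}+N\delta^3\big).
\end{equation}
\end{theorem}

The next theorem gives the obstruction for coercive regularizers. The residual stays large for $N$ iterations, and by then the noise has made the gap large.

\begin{theorem}\label{t:l1}
Fix $\tau,\gamma$ as in (A1). There are $c,C_1>0$ with the following property. For every $N\ge1$ and $0<\delta\le N^{-1/2}$, there is an instance with $J=\|\cdot\|_1$, $A\in\R^{5\times5}$, $\|A\|\le1$ and $R=2$ such that, whenever each $T_k$ is a sweep or $P_D$:
\begin{enumerate}
\item[(i)] every $x\in\conv\{x^1,\dots,x^N\}$ satisfies $\|Ax-b\|\ge cN^{-1/2}$;
\item[(ii)] if $N\delta\ge C_1$, then $G(X^N)\ge cN\delta^2$, and every $x\in\cC$ satisfies
\begin{equation}\label{e:alt}
\|Ax-b\|\ge cN^{-1/2}\qquad\text{or}\qquad G(x)\ge cN\delta^2.
\end{equation}
\end{enumerate}
\end{theorem}

Without coercivity, the residual attains both terms of \eqref{e:old}.

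\begin{theorem}\label{t:gen}
Fix $\tau,\gamma$ as in (A1). For every $N\ge1$ and $0<\delta\le N^{-1/2}$, there is an instance with $J(x)=\iota_{[-1,1]}(x_3)+|x_4|$, $A\in\R^{4\times4}$, $\|A\|\le1$ and $R=1$ such that, for $T_k=P_D$,
\[
\|AX^N-b\|\ge c\big(N^{-1/2}+N^{1/2}\delta\big),\qquad
\inf_{x\in\cC}E(x)\ge c\min\big\{N^{-1/2},N^{1/2}\delta\big\}.
\]
Here $c>0$ depends only on the product $\tau\gamma$.
\end{theorem}

Together, these results determine what early stopping can achieve.

\begin{corollary}[Early stopping]\label{c:rates}
Fix $\tau,\gamma$ as in (A1), $R\ge2$ and $\kappa\in(0,1]$. Let $\delta>0$ be sufficiently small and $1\le N\le\delta^{-2}$. Taking suprema over all instances and activations that satisfy Assumption~\ref{ass},
\[
\sup E(X^N)\asymp N^{-1/2}+N^{1/2}\delta,\qquad \sup\,\inf_{x\in\cC}E(x)\asymp\delta^{1/2}.
\]
If the suprema are restricted to $\kappa$-coercive regularizers, or just to the $\ell^1$-norm, then
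\[
\sup E(X^N)\asymp N^{-1/2}+N\delta^2,\qquad \sup\,\inf_{x\in\cC}E(x)\asymp\delta^{2/3}.
\]
The two orders in $\delta$ are attained by $X^N$ with $N=\lceil\delta^{-1}\rceil$ and $N=\lceil\delta^{-4/3}\rceil$, respectively.
\end{corollary}

The set $\cC$ contains all iterates and all their weighted averages. The lower bounds therefore apply even to stopping rules that know $x^*$.

The matrices above depend on $\delta$. At the cost of a logarithm, one ill-posed problem works for all small noise levels.

\begin{theorem}\label{t:fixed}
Fix $\tau,\gamma$ as in (A1). There are a compact injective operator $A$ on $\ell^2$ with $\|A\|=1$, a $1$-coercive $J\in\Gamma_0(\ell^2)$, and a saddle point with $R=2$, with the following property. For every sufficiently small $\delta>0$ there is $b^\delta$, with $\|b^\delta-b\|\le\delta$, for which \eqref{DPA} with $T_k=P_D$ satisfies
\[
\inf_{x\in\cC}E(x)\ge \frac{c\,\delta^{2/3}}{\log(1/\delta)}.
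\]
\end{theorem}

\begin{remark}[Comparison with Tikhonov regularization]
Tikhonov regularization makes the gap and the residual $O(\delta)$ simultaneously. By \eqref{e:alt}, the algorithm \eqref{DPA} must trade one against the other. Fix $L\ge1$, let $\delta$ be small, and allow constants to depend on $L$.

If $N$ is a large multiple of $\delta^{-1}$ in Theorem~\ref{t:l1}, every $x\in\cC$ with $G(x)\le L\delta$ has residual at least $c\sqrt\delta$. So the residual estimate of \cite[Corollary~4.4]{VMRV} cannot be improved for \eqref{DPA} while keeping its gap estimate, even for the $\ell^1$-norm.

If $N$ is a small multiple of $\delta^{-2}$, every $x\in\cC$ with $\|Ax-b^\delta\|\le L\delta$ has $G(x)\ge c$. So the discrepancy principle cannot make the gap tend to zero uniformly over these instances.
\end{remark}

\section{Implementation details}\label{s:impl}

In the plain method, $v^N=\gamma N(AX^N-b^\delta)$, so a bound on the dual variable controls the averaged residual. Dual activations break this identity. It can be restored without changing the iteration.

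For $d\in\dom J^\infty$, the set $H_d=\{u:J^\infty(d)+\ip u{Ad}\ge0\}$ contains $D$. Projecting onto $H_d$ adds a vector $\gamma\lambda Ad$ with $\lambda\ge0$, where we take $\lambda=0$ if the point does not move. Suppose that $T_k$ is a finite composition of such projections. Let $d^k$ be the sum of the vectors $\lambda d$ produced when $T_k$ is applied to $u^k$, and define
\[
\widehat X^N=\frac1N\sum_{k=1}^N(x^k+d^k).
\]

\begin{example}
For $J=\|\cdot\|_1$, start each sweep with $d^k=0$. On visiting a nonzero column $A_j$, compute
\[
t=\ip{A_j}u,\qquad \lambda=\frac{P_{[-1,1]}(t)-t}{\gamma\|A_j\|^2},\qquad
u\leftarrow u+\gamma\lambda A_j,\qquad d^k_j\leftarrow d^k_j+\lambda.
\]
Only the last addition is extra work.
\end{example}

For comparison, we also recall the algorithm with primal activations $S_k$ from \cite{VMRV}. It starts from $p^0=\bar p^0=0$ and $u^0=0$:
\begin{equation}\tag{PDA}\label{PDA}
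\begin{aligned}
u^{k+1}&=u^k+\gamma(A\bar p^k-b^\delta),&
x^{k+1}&=\prox_{\tau J}(p^k-\tau A^*u^{k+1}),\\
p^{k+1}&=S_{k+1}x^{k+1},&
\bar p^{k+1}&=p^{k+1}+x^{k+1}-p^k.
\end{aligned}
\end{equation}

\begin{theorem}\label{t:repair}
Assume (A1) and (A2), and let $N\ge1$. Then
\[
G(x)\le C(N^{-1}+N\delta^2),\qquad \|Ax-b\|\le C(N^{-1}+\delta)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $x=\widehat X^N$ for \eqref{DPA}, where each $T_k$ is a finite composition of projections onto sets $H_d$;
\item[(ii)] $x=X^N$ for \eqref{PDA}, where, for some $e\ge0$, $\|S_ky-x^*\|^2\le\|y-x^*\|^2+e\delta^2$ for all $k$ and $y$.
\end{enumerate}
In particular, $E(x)\le C\delta$ if $\delta>0$ and $N=\lceil\delta^{-1}\rceil$.
\end{theorem}

The hypothesis in (ii) is that of \cite{VMRV}. Case (i) includes the plain method, with $d^k=0$. Thus, on every instance of Section~\ref{s:main}, omitting the activation gives an error $O(\delta)$. No method has a better worst-case order, because for $A=1$ the datum $b^\delta=0$ is compatible with both $b=\delta$ and $b=-\delta$.

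\section{Worst-case examples}\label{s:ex}

Our examples are products of blocks: $A$ is block diagonal and $J$ is a sum over the blocks. Sweeps and $P_D$ then act blockwise. Hence \eqref{DPA} runs independently in each block, and $G$ is the sum of the nonnegative gaps of the blocks.

\subsection{$\ell^1$-norm regularization}

A scalar block measures how quickly the method fits its datum. Put $C_0=1+2/\gamma+1/(\tau\gamma)$.

\begin{lemma}\label{l:scalar}
Run \eqref{DPA} on $\R$ with $J=\mu|\cdot|$, $\mu>0$, $A=\varepsilon\in(0,1]$, $b^\delta=\beta>0$ and $T_k=P_D$. Then $0\le x^k<\beta/\varepsilon$ for all $k$, and $(x^k,v^k)\to(\beta/\varepsilon,-\mu/\varepsilon)$. If $\mu=1$ and $\beta\le\varepsilon$, then
\[
x^k\ge\frac{\beta}{2\varepsilon}\qquad\text{for all }k\ge\frac{C_0}{\varepsilon\beta}.
\]
\end{lemma}

The main block has exact data. Let $\mathcal H$ be $\R$ or $\ell^2$, and let $K=\diag(\sigma_n)$ on $\mathcal H$, with $0\le\sigma_n\le1$. For $\|y^*\|<1$, define on $\R\times\mathcal H$
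\begin{equation}\label{e:block}
\begin{gathered}
J(s,y)=\sqrt2\max\{|s|,\|y\|\},\qquad A(s,y)=(s,Ky),\\
x^*=(1,y^*),\qquad u^*=(-\sqrt2,0),\qquad b^\delta=b=Ax^*.
\end{gathered}
\end{equation}
The pair $(x^*,u^*)$ is a saddle point, $J$ is $1$-coercive, and
\[
D=\{(t,q):|t|+\|Kq\|\le\sqrt2\}.
\]
When $\mathcal H=\R$ and $K=\sigma$, use the orthonormal coordinates $(s\pm y)/\sqrt2$. Then $J$ is the $\ell^1$-norm, the columns of $A$ are $(1,\pm\sigma)/\sqrt2$, and the slabs are $|t\pm\sigma q|\le\sqrt2$.

The mechanism is easiest to see in this case. The pair $(y-y^*,q)$ oscillates with frequency of order $\sigma$ for about $\sigma^{-2}$ iterations. In the plain method this oscillation cancels on averaging. The activation, however, enforces $t+\sqrt2\ge\sigma|q|$. This pushes $s$ below $1$ for \emph{both} signs of $q$, and so turns the oscillation into a bias.

\begin{lemma}\label{l:osc}
There are $a_0,\sigma_0\in(0,1/4]$ and $C_2$, depending only on $\tau,\gamma$, with the following property. In \eqref{e:block}, let $\|y^*\|\le a_0$ and $\|K\|\le\sigma_0$. Let each $T_k$ be $P_D$ or, if $\mathcal H=\R$, a sweep. Write $x^k=(s_k,y^k)$ and $\omega_n=\sqrt{\tau\gamma}\,\sigma_n$. Then, for all $k\ge1$ and all coordinates $n\ge1$ of $\mathcal H$, we have $s_k\le1$ and
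\begin{align}
1-s_k&\ge\omega_n\big(|y_n^*\sin k\omega_n|-C_2\sigma_n\sqrt k\big),\label{e:sin}\\
|y_n^*-y_n^k-y_n^*\cos k\omega_n|&\le C_2\sigma_n\sqrt k.\label{e:cos}
\end{align}
\end{lemma}

We call $(\sigma_n,y_n^*)$ a \emph{mode} of the block. The bound \eqref{e:sin} degenerates at the turning points of the oscillation, and a weighted average could select only those. A second mode of twice the frequency prevents this, because
\begin{equation}\label{e:trig}
2|\sin\varphi|+\cos2\varphi=1+2|\sin\varphi|(1-|\sin\varphi|)\ge1.
\end{equation}

\begin{lemma}\label{l:two}
There is $c_1>0$, depending only on $\tau,\gamma$, with the following property. Suppose that a product instance has modes $(\sigma,a)$ and $(2\sigma,a')$, with $\sigma>0$ and $0<a\le a'$, in one or two blocks as in Lemma~\ref{l:osc}. If a convex combination $x=\sum_k\lambda_kx^k$ satisfies
\[
\sum_{k>c_1a^2/\sigma^2}\lambda_k\le c_1a,
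\]
then $\|Ax-b\|\ge c_1a\sigma$.
\end{lemma}

\subsection{A regularizer that is not coercive}

Given $N$ and $0<\delta\le N^{-1/2}$, put
\[
\alpha=\frac{\tau\gamma}4,\qquad \sigma=\sqrt{\frac{\alpha}{4N}},\qquad h=\delta\sqrt N\le1.
\]
For a small $\eta\in(0,1/2]$, chosen in the proof, let $J(x)=\iota_{[-1,1]}(x_3)+|x_4|$, $u^*=0$, and
\begin{equation}\label{e:four}
A=\begin{pmatrix}\sigma&0&0&0\\0&\eta&1/2&0\\0&0&\sigma/2&0\\0&0&0&\delta\end{pmatrix},\qquad
x^*=\begin{pmatrix}1\\0\\0\\0\end{pmatrix},\qquad
b^\delta=\begin{pmatrix}\sigma\\0\\\sigma h/2\\\delta/2\end{pmatrix}.
\end{equation}
Then $\|A\|\le1$, $\|b^\delta-b\|\le\delta$, and $D=\{u:u_1=u_2=0,\ |\delta u_4|\le1\}$.

The activation erases the first two multipliers. In the first coordinate this leaves a slow Landweber iteration. Meanwhile the noise in the third equation drives $x_3$ towards $h$, which violates the second equation. No multiplier accumulates to oppose this, and $x_2$ reacts too slowly to compensate. The fourth coordinate spoils the very late iterates.

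\section{Conclusion and Future Work}

With fixed step sizes, dual activations raise the best worst-case error from $\delta$ to $\delta^{2/3}$ for coercive regularizers, and to $\delta^{1/2}$ in general. These are worst-case statements, and they are compatible with the gains observed in \cite{VMRV} on a Gaussian matrix. For half-space activations, the corrected average keeps the iteration and removes the loss.

Two questions remain open. We do not know whether the term $N\delta^3$ in \eqref{e:new} is sharp; it does not affect the order of $E$. Also, Theorem~\ref{t:l1} uses full sweeps or $P_D$, and we have not treated the variant that visits one slab per iteration.

\section{Proofs}\label{s:proofs}

\subsection{Basic estimates}

Let $M=\tau^{-1}\Id-\gamma A^*A$. By (A1), $(\tau^{-1}-\gamma)\Id\preceq M\preceq\tau^{-1}\Id$. Hence
\[
\|(x,u)\|_M^2=\ip x{Mx}+\gamma^{-1}\|u\|^2
\]
defines a Hilbert norm, equivalent to the product norm with constants depending only on $\tau,\gamma$. Define $F(x,v)=(x^+,u^+)$ by
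\[
x^+=\prox_{\tau J}\big(x-\tau A^*(v+\gamma(Ax-b^\delta))\big),\qquad u^+=v+\gamma(Ax^+-b^\delta).
\]

\begin{lemma}\label{l:F}
For all $z,z'\in\cX\times\cY$, with $Fz=(x^+,u^+)$,
\begin{gather}
\|Fz-Fz'\|_M^2+\|(z-Fz)-(z'-Fz')\|_M^2\le\|z-z'\|_M^2,\label{e:firm}\\
2G(x^+)+\|Fz-z^*\|_M^2+\|z-Fz\|_M^2\le\|z-z^*\|_M^2+2\delta\|u^+-u^*\|,\label{e:step}\\
\|Fz^*-z^*\|_M\le\sqrt\gamma\,\delta.\label{e:drift}
\end{gather}
\end{lemma}

\begin{proof}
For $z=(x,v)$, the definition of $F$ gives
\[
M(x-x^+)\in\partial J(x^+)+A^*u^+,\qquad \gamma^{-1}(v-u^+)=b^\delta-Ax^+.
\]
The right-hand sides form a monotone operator of $(x^+,u^+)$, which proves \eqref{e:firm}. The subgradient inequality gives
\begin{align*}
G(x^+)&\le\ip{M(x-x^+)}{x^+-x^*}-\ip{u^+-u^*}{Ax^+-b}\\
&=\ip{z-Fz}{Fz-z^*}_M-\ip{u^+-u^*}{b^\delta-b},
\end{align*}
and polarization yields \eqref{e:step}. Taking $z=z^*$ in \eqref{e:step} gives $\|Fz^*-z^*\|_M^2\le\sqrt\gamma\,\delta\|Fz^*-z^*\|_M$.
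\end{proof}

For \eqref{DPA} and $k\ge1$, set $z^k=(x^k,v^k)$ and $\hat z^k=(x^k,u^k)$. Since $\bar v^k=v^k+\gamma r^k$, we have $\hat z^{k+1}=Fz^k$. The effect of the activation is described by
\[
\Phi_k(w)=\gamma^{-1}\big(\|u^k-w\|^2-\|v^k-w\|^2\big).
\]
This function is affine, and it is nonnegative on $D$ by (A3). For every $z=(x,w)$,
\begin{equation}\label{e:Phi}
\|z^k-z\|_M^2=\|\hat z^k-z\|_M^2-\Phi_k(w).
\end{equation}

\begin{lemma}\label{l:energy}
For every $N\ge1$,
\begin{gather}
\|z^N-z^*\|_M\le\|\hat z^N-z^*\|_M\le C(1+N\delta),\label{e:bound}\\
\sum_{k=1}^N\big(G(x^k)+\|r^k\|^2+\Phi_k(u^*)\big)\le C(1+N\delta)^2.\label{e:sum}
\end{gather}
If $\delta=0$, the sequence $(\|z^k-z^*\|_M)_{k\ge1}$ is nonincreasing.
\end{lemma}

\begin{proof}
We have $x^1=\prox_{\tau J}(0)$ and $x^*=\prox_{\tau J}(x^*-\tau A^*u^*)$, so $\|x^1-x^*\|\le(1+\tau)R$. It follows that $\|r^1\|$, $\|\hat z^1-z^*\|_M$ and
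$G(x^1)\le\ip{A^*u^*-x^1/\tau}{x^1-x^*}$
are at most $C$.

Since $u^*\in D$, \eqref{e:Phi} gives the first inequality in \eqref{e:bound}. By \eqref{e:firm} and \eqref{e:drift},
\[
\|\hat z^{k+1}-z^*\|_M\le\|z^k-z^*\|_M+\sqrt\gamma\,\delta.
\]
This proves \eqref{e:bound} and the last assertion. Finally, $\|z^k-Fz^k\|_M^2\ge\gamma\|r^{k+1}\|^2$, so \eqref{e:step}, \eqref{e:Phi} and \eqref{e:bound} imply
\[
2G(x^{k+1})+\gamma\|r^{k+1}\|^2+\Phi_k(u^*)
\le\|\hat z^k-z^*\|_M^2-\|\hat z^{k+1}-z^*\|_M^2+C\delta(1+k\delta).
\]
Summing over $k=1,\dots,N$ gives \eqref{e:sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Let $\varrho=(N^{-1}\sum_{k=1}^N\|r^k\|^2)^{1/2}$, so that $\|AX^N-b\|\le\varrho+\delta$. Then \eqref{e:old} follows from \eqref{e:sum} and the convexity of $G$.

For \eqref{e:new} we may assume $\delta>0$. We compare the iterates with the noisy trajectory that starts at the exact saddle point and uses no activation:
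\[
\tilde z^1=z^*,\qquad \tilde z^{k+1}=F\tilde z^k,\qquad \tilde z^k=(\tilde x^k,\tilde u^k).
\]
By \eqref{e:firm} and \eqref{e:drift}, this trajectory moves slowly:
\begin{equation}\label{e:slow}
\|\tilde z^{k+1}-\tilde z^k\|_M\le\sqrt\gamma\,\delta.
\end{equation}

We first show that it is almost dual feasible. Put $\theta=\delta\sqrt{\gamma/\tau}/\kappa$, $g^1=0$, and $g^k=M(\tilde x^{k-1}-\tilde x^k)$ for $k\ge2$. Then $g^k-A^*\tilde u^k\in\partial J(\tilde x^k)\subset\dom J^*$, and $\|g^k\|\le\theta\kappa$ by \eqref{e:slow}. Coercivity gives $-g^k/\theta\in\dom J^*$. By convexity,
\[
-A^*\frac{\tilde u^k}{1+\theta}
=\frac1{1+\theta}(g^k-A^*\tilde u^k)+\frac\theta{1+\theta}\Big(-\frac{g^k}\theta\Big)\in\dom J^*.
\]
Thus both $0$ and $\tilde u^k/(1+\theta)$ lie in $D$. Since $\Phi_k$ is affine, we obtain $\Phi_k(0)\ge0$ and
\begin{equation}\label{e:almost}
-\Phi_k(\tilde u^k)\le\theta\,\Phi_k(0).
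\end{equation}

Now apply \eqref{e:firm} to $z^k$ and $\tilde z^k$. By \eqref{e:slow}, the second term on its left is at least
\[
\gamma^{-1}\|\gamma r^{k+1}-(\tilde u^{k+1}-\tilde u^k)\|^2\ge\tfrac\gamma2\|r^{k+1}\|^2-\gamma\delta^2.
\]
With \eqref{e:Phi} and \eqref{e:almost}, this gives
\[
\tfrac\gamma2\|r^{k+1}\|^2+\|\hat z^{k+1}-\tilde z^{k+1}\|_M^2
\le\|\hat z^k-\tilde z^k\|_M^2+\gamma\delta^2+\theta\,\Phi_k(0).
\]
Summing, and using $\|r^1\|+\|\hat z^1-z^*\|_M\le C$,
\begin{equation}\label{e:rho}
N\varrho^2\le C\Big(1+N\delta^2+\delta\sum_{k=1}^N\Phi_k(0)\Big).
\end{equation}
To bound the last sum, observe that
\[
\Phi_k(0)=\Phi_k(u^*)+\tfrac2\gamma\ip{u^k-v^k}{u^*},\qquad
\sum_{k=1}^N(u^k-v^k)=\gamma\sum_{k=1}^Nr^k-v^N.
\]
Lemma~\ref{l:energy} therefore gives $\sum_{k=1}^N\Phi_k(0)\le C(1+N\delta)^2+2RN\varrho$. Substituting in \eqref{e:rho},
\[
\varrho^2\le C\big(N^{-1}+\delta^2+N\delta^3+\delta\varrho\big).
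\]
Young's inequality absorbs the term $\delta\varrho$. Since $\delta^2\le\delta^{3/2}\le\frac12(N^{-1}+N\delta^3)$, estimate \eqref{e:new} follows. \qed

\subsection{Proof of Lemma~\ref{l:scalar}}

Put $f_k=\beta-\varepsilon x^k$, $\pi_k=\mu+\varepsilon v^k$ and $\theta=\tau\gamma\varepsilon^2\in(0,1)$. Here $D=[-\mu/\varepsilon,\mu/\varepsilon]$, $f_1=\beta$ and $\pi_0=\mu$. The formulas for $P_D$ and for soft thresholding show, by induction on $k\ge1$, that $0<f_k\le\beta$, $0\le\pi_k\le\mu$, and
\[
\pi_k=\max\{0,\pi_{k-1}-\gamma\varepsilon f_k\},\qquad
f_{k+1}=\min\{\beta,(1-\theta)f_k+\tau\varepsilon\pi_k\}.
\]
The sequence $(\pi_k)$ is nonincreasing. Since $f_2\le f_1$ and the second formula is monotone in $(f_k,\pi_k)$, so is $(f_k)$. Let $\pi$ and $f$ be the limits. If $f>0$, the first formula gives $\pi=0$, and then the second gives $f\le(1-\theta)f$, a contradiction. Thus $f=0$, and the second formula gives $\pi=0$.

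Now let $\mu=1$, $\beta\le\varepsilon$ and $k\ge C_0/(\varepsilon\beta)$. With $j=\lceil2/(\gamma\varepsilon\beta)\rceil$, we have $k\ge j+1/\theta$. If $f_k>\beta/2$, then $f_1,\dots,f_j>\beta/2$, and so $\pi_j=0$. But then $f_k\le(1-\theta)^{k-j}\beta<\beta/2$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{l:osc}}

Apply Lemma~\ref{l:energy} with $\delta=0$ and $R=2$. It gives $B\ge1$, depending only on $\tau,\gamma$, that bounds $\|x^k\|$, $\|u^k\|$, $\|v^k\|$, $\|\bar v^k\|$ and $\sum_k\|r^k\|^2$. Since $0\in D$, it also bounds the intermediate points of a sweep. Take $\sigma_0\le\min\{1/4,1/B\}$, so that $\|Kq\|\le1$ at every dual point $(t,q)$ that occurs. Write $v^k=(t_k,q^k)$.

\emph{Step 1: the form of the activation.} We claim that, if $s_1,\dots,s_k\le1$, then
\begin{equation}\label{e:push}
v^k\in D,\qquad t_k\le0,\qquad v^k-u^k=(m_k,Kg^k)\quad\text{with }\|g^k\|\le m_k.
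\end{equation}
By induction on $k$, the first coordinate $t_{k-1}+\gamma(s_k-1)$ of $u^k$ is nonpositive. If $u^k\in D$, the claim holds with $m_k=0$. Suppose that $u^k\notin D$.

If $T_k=P_D$, the symmetry of $D$ under $t\mapsto-t$ gives $t_k\le0$. As $v^k$ is a boundary point, $t_k=\|Kq^k\|-\sqrt2<0$. The outer normals to $D$ at this point have the form $-m(1,Kg)$ with $m\ge0$ and $\|g\|\le1$. This proves \eqref{e:push}.

If $T_k$ is a sweep, a point with $t\le0$ and $|\sigma q|\le1$ can violate only the inequalities $t\pm\sigma q\ge-\sqrt2$. Each projection therefore adds a nonnegative multiple of $(1,\pm\sigma)$ and keeps $t\le0$. These two vectors have positive inner product, so the second projection preserves the inequality enforced by the first. Again \eqref{e:push} holds.

\emph{Step 2: the initial phase.} For $K=0$ we have $y^k=q^k=0$, and $(s_k,t_k)$ is the sequence of Lemma~\ref{l:scalar} with $\mu=\sqrt2$ and $\varepsilon=\beta=1$. In that case $s_k<1$ and $(s_k,t_k)\to(1,-\sqrt2)$.

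Let $D_0=[-\sqrt2,\sqrt2]\times\mathcal H$. As $\|K\|\to0$, the activations converge to $P_{D_0}$ uniformly on bounded sets. For sweeps, this follows from the formula for the projection onto a slab. For $P_D$, we have $D\subset D_0$ and, when $u=(t,q)$ and $\|Kq\|\le1$,
\[
\|P_Du-P_{D_0}u\|^2\le\dist(u,D)^2-\dist(u,D_0)^2,\qquad
\dist(u,D)\le\dist(u,D_0)+\|Kq\|.
\]
The maps $\prox_{\tau J}$ and $P_{D_0}$ are nonexpansive. Hence each fixed iterate converges to the one for $K=0$, uniformly in $\mathcal H$, $y^*$ and the choice of activations.

We can thus make $\|z^{k_0}-z^*\|_M$ as small as we wish by choosing $k_0$ large, $a_0\le1/4$ small, and then $\sigma_0$ small. By the last assertion of Lemma~\ref{l:energy}, these choices, depending only on $\tau,\gamma$, can be made so that
\begin{equation}\label{e:enter}
1-s_k\ge\sigma_0\quad(1\le k\le k_0),\qquad \|x^k-x^*\|\le\tfrac14\quad(k\ge k_0).
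\end{equation}

\emph{Step 3: the bias.} For $k\ge k_0$ we have $s_k\ge3/4$ and $\|y^k\|\le1/2$, so $\partial J(x^k)=\{(\sqrt2,0)\}$. The primal update becomes
\begin{align}
1-s_{k+1}&=(1-\tau\gamma)(1-s_k)+\tau(t_k+\sqrt2),\label{e:s}\\
y^{k+1}&=y^k-\tau Kq^k-\tau\gamma K^2(y^k-y^*).\label{e:y}
\end{align}
If $v^k\in D$, then $t_k+\sqrt2\ge\|Kq^k\|$. By \eqref{e:enter}, \eqref{e:s} and induction, $s_k\le1$ and \eqref{e:push} hold for all $k\ge1$. Moreover,
\begin{equation}\label{e:bias}
1-s_{k+1}\ge\tau\|Kq^k\|\qquad(k\ge k_0).
\end{equation}
Summing the first coordinate of the dual update and using Cauchy--Schwarz,
\begin{equation}\label{e:m}
\sum_{j=1}^km_j=t_k+\gamma\sum_{j=1}^k(1-s_j)\le\gamma\sqrt{Bk}.
\end{equation}

\emph{Step 4: the oscillation.} Fix $n$, write $\sigma=\sigma_n$ and $\omega=\omega_n$, and consider the bounded complex sequence
\[
\zeta_k=y_n^k-y_n^*+\mathrm i\sqrt{\tau/\gamma}\,q_n^k.
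\]
By \eqref{e:push}, for all $k\ge0$,
\begin{equation}\label{e:q}
q_n^{k+1}=q_n^k+\gamma\sigma(y_n^{k+1}-y_n^*)+\sigma g_n^{k+1}.
\end{equation}
The map $\prox_{\tau J}$ multiplies the $\mathcal H$-component by a scalar in $[0,1]$, so $|y_n^{k+1}|\le|y_n^k|+\tau\sigma B$. Together with \eqref{e:m} and \eqref{e:q}, this gives $\zeta_k=-y_n^*+O(\sigma)$ for $k\le k_0$. For $k\ge k_0$, equations \eqref{e:y} and \eqref{e:q} give
\[
\zeta_{k+1}=(1+\mathrm i\omega)\zeta_k+O(\sigma^2+\sigma m_{k+1})
=\mathrm e^{\mathrm i\omega}\zeta_k+O(\sigma^2+\sigma m_{k+1}).
\]
Adding the errors and using \eqref{e:m}, we obtain $|\zeta_k+y_n^*\mathrm e^{\mathrm ik\omega}|\le C(k\sigma^2+\sigma\sqrt k)$ for all $k\ge1$. If $k\sigma^2\le1$, the right-hand side is at most $2C\sigma\sqrt k$. If $k\sigma^2>1$, we use instead that the left-hand side is bounded. In both cases,
\begin{equation}\label{e:zeta}
|\zeta_k+y_n^*\mathrm e^{\mathrm ik\omega}|\le C\sigma\sqrt k.
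\end{equation}
The real part gives \eqref{e:cos}. For $k>k_0$, \eqref{e:bias} gives $1-s_k\ge\omega|\operatorname{Im}\zeta_{k-1}|$. So \eqref{e:sin} follows from \eqref{e:zeta} and $|\sin k\omega-\sin(k-1)\omega|\le\sigma$. For $k\le k_0$, it follows from \eqref{e:enter}. \qed

\subsection{Proof of Lemma~\ref{l:two}}

Let $s$ be the scalar coordinate of the block containing the first mode, and let $y'$ be the coordinate of the second mode. With $\omega=\sqrt{\tau\gamma}\,\sigma$, define the affine function
\[
\psi(x)=\frac{2(1-s)}{\omega a}+\frac{a'-y'}{a'}.
\]
Both $s-1$ and $2\sigma(y'-a')$ are coordinates of $Ax-b$. Hence $\psi(x)\le C\|Ax-b\|/(a\sigma)$.

By Lemma~\ref{l:osc} and \eqref{e:trig}, $\psi(x^k)\ge1-4C_2\sigma\sqrt k/a$. If $c_1\le(8C_2)^{-2}$, this is at least $1/2$ for $k\le c_1a^2/\sigma^2$. For every $k$ we also have $\psi(x^k)\ge-B/a$, because $s\le1$ and $|y'|\le B$ along the iterates. If in addition $c_1\le1/(8B)$, the hypothesis on the weights gives
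\[
\psi(x)\ge\tfrac12(1-c_1a)-Bc_1\ge\tfrac14.
\]
Thus $\|Ax-b\|\ge a\sigma/(4C)$, and it remains to take $c_1\le1/(4C)$. \qed

\subsection{Proof of Theorem~\ref{t:l1}}

Set $C_1=2C_0$ and
\[
\sigma=\frac{\min\{\sigma_0/2,\ a_0\sqrt{c_1}\}}{\sqrt N},\qquad
\varepsilon=\min\Big\{1,\frac{C_1}{N\delta}\Big\}.
\]
Take two blocks \eqref{e:block} with $\mathcal H=\R$ and $y^*=a_0$, one with $K=\sigma$ and one with $K=2\sigma$. Add a scalar block with $J=|\cdot|$, $A=\varepsilon$, $x^*=u^*=0$ and $b^\delta=\delta$. In the coordinates described after \eqref{e:block}, the regularizer is the $\ell^1$-norm on $\R^5$. Also $\|A\|=1$, $\|x^*\|\le2$ and $\|u^*\|=2$.

We have $N\le c_1a_0^2/\sigma^2$. By Lemma~\ref{l:two}, every convex combination with weight at most $c_1a_0$ on the indices $k>N$ has residual at least $c_1a_0\sigma\ge cN^{-1/2}$. This proves (i).

Suppose that $N\delta\ge C_1$. Then $\varepsilon=C_1/(N\delta)$, and $\varepsilon\ge\delta$ because $N\delta^2\le1$. Lemma~\ref{l:scalar} gives $x_5^k\ge0$ for all $k$, and
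\[
x_5^k\ge\frac{\delta}{2\varepsilon}=\frac{N\delta^2}{2C_1}\qquad(k\ge N/2).
\]
Since $G(x)\ge|x_5|$, we get $G(X^N)\ge cN\delta^2$. We also get $G(x)\ge cN\delta^2$ for every convex combination with weight greater than $c_1a_0$ on the indices $k>N$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{t:gen}}

Use the instance \eqref{e:four}, for which $x^1=0$ and $v_1^k=v_2^k=0$ for all $k$.

\emph{First coordinate.} We have $1-x_1^k=(1-\tau\gamma\sigma^2)^{k-1}$ and $N\sigma^2<1/16$. Hence
\begin{equation}\label{e:r1}
-r_1^k\ge0\quad(k\ge1),\qquad -r_1^k\ge\sigma/2\quad(k\le N).
\end{equation}

\emph{Fourth coordinate.} Put $L=2C_0/\delta^2\ge N$. Lemma~\ref{l:scalar} gives $x_4^k\ge0$ for all $k$, and $x_4^k\ge1/4$ for $k\ge L$.

\emph{Second and third coordinates.} Write $\xi_k=x_3^k$ and $q_k=v_3^k$, so that $r_2^k=\eta x_2^k+\xi_k/2$. We have $q_0=0$ and, for $k\ge1$,
\begin{equation}\label{e:lever}
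\begin{aligned}
q_k&=q_{k-1}-\tfrac{\gamma\sigma}2(h-\xi_k),\qquad x_2^{k+1}=x_2^k-\tau\gamma\eta\,r_2^k,\\
\xi_{k+1}&=P_{[-1,1]}\big(\xi_k-2\alpha r_2^k-\tfrac{\tau\sigma}2q_k+\alpha\sigma^2(h-\xi_k)\big).
\end{aligned}
\end{equation}
The number $\eta x_2^{k+1}$ is a convex combination of $\eta x_2^k$ and $-\xi_k/2$. Therefore $|\eta x_2^k|\le1/2$ and $|r_2^k|\le1$ for all $k$.

Consider first the recursion \eqref{e:lever} with $\eta=0$ and without the projection. Put $f_k=h-\xi_k$ and $\Delta_k=\xi_k-\xi_{k-1}$. Then $\Delta_2=2\alpha\sigma^2h$, and subtracting consecutive equations gives
\[
\Delta_{k+1}=(1-\alpha-\alpha\sigma^2)\Delta_k+\alpha\sigma^2f_k\qquad(k\ge2).
\]
We claim that $0\le\Delta_k\le2\sigma^2f_k$ for $k\ge2$. This holds for $k=2$, as $f_2=(1-2\alpha\sigma^2)h\ge\alpha h$. If it holds for $k$, then, using $\sigma^2\le\alpha/4$,
\[
\alpha\sigma^2f_k\le\Delta_{k+1}\le(2-\alpha)\sigma^2f_k,\qquad
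f_{k+1}\ge(1-2\sigma^2)f_k\ge(1-\alpha/2)f_k.
\]
So it holds for $k+1$. These inequalities also give $0\le f_k\le(1-\alpha\sigma^2)^{k-1}h$. In particular $0\le\xi_k\le h\le1$, and the projection is indeed inactive. Since $N\alpha\sigma^2=\alpha^2/4$, we conclude that, for $\eta=0$,
\begin{equation}\label{e:r2}
r_2^k\ge0\quad(k\ge1),\qquad r_2^k\ge c_2h\quad(k\ge1+N/4),\qquad
c_2=\tfrac12\big(1-\mathrm e^{-\alpha^2/16}\big).
\end{equation}
Let $\nu=\min\{\sigma/2,c_2h\}$. The recursion \eqref{e:lever} is continuous in $\eta$. We fix $\eta\in(0,1/2]$ so small that, for all $k\le L$, $r_2^k$ differs from its value at $\eta=0$ by at most $\nu/4$.

\emph{The two bounds.} The first two coordinates of $b$ and $b^\delta$ agree. By \eqref{e:r1}, $\|AX^N-b\|\ge\sigma/2$, which proves the first bound when $N=1$. If $N\ge2$, at least half of the indices $k\le N$ satisfy $k\ge1+N/4$. Then \eqref{e:r2} also gives $\|AX^N-b\|\ge c_2h/2-\nu/4\ge c_2h/4$, and the first bound follows.

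For the second bound, use the affine function
\[
\psi(x)=-(Ax-b)_1+(Ax-b)_2+8x_4\le8E(x).
\]
Its value at $x^k$ is at least $\sigma/2-\nu/4$ for $k\le N$, at least $c_2h-\nu/4$ for $N<k\le L$, and at least $1$ for $k>L$. Hence $\psi\ge\nu/2$ and $E\ge\nu/16$ on $\cC$. The constants in both bounds depend only on $\alpha$. \qed

\subsection{Proof of Corollary~\ref{c:rates}}

For $N\le\delta^{-2}$ we have $N\delta^2\le N^{1/2}\delta$, so \eqref{e:old} gives $E(X^N)\le C(N^{-1/2}+N^{1/2}\delta)$. In the coercive case, use \eqref{e:new} and
\[
(N\delta^3)^{1/2}=(N^{-1})^{1/4}(N\delta^2)^{3/4}\le N^{-1}+N\delta^2
\]
to get $E(X^N)\le C(N^{-1/2}+N\delta^2)$.

The matching lower bounds for $X^N$ are in Theorems~\ref{t:gen} and~\ref{t:l1}. In the latter, part (i) suffices when $N\delta<C_1$, because then $N\delta^2\le C_1^2N^{-1/2}$. For the bounds on $\cC$, apply Theorem~\ref{t:gen} with $N=\lceil\delta^{-1}\rceil$ and \eqref{e:alt} with $N=\lceil\delta^{-4/3}\rceil$. Their hypotheses hold for small $\delta$. \qed

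\subsection{Proof of Theorem~\ref{t:fixed}}

Identify $\ell^2$ with $\R\times\ell^2\times\ell^2$, and set
\[
J(s,y,w)=\sqrt2\max\{|s|,\|y\|\}+\|w\|_1,\qquad
A(s,y,w)=\big(s,\,(\sigma_02^{-n}y_n)_{n\ge1},\,(2^{-j}w_j)_{j\ge1}\big).
\]
Then $J$ is $1$-coercive, and $A$ is compact and injective with norm $1$. Let $x^*=(1,y^*,0)$ and $u^*=(-\sqrt2,0,0)$, where $y_n^*$ is a positive constant times $n^{-3/5}$ and $\|y^*\|=a_0$. This is the product of one block \eqref{e:block} and countably many scalar blocks.

Let $\delta$ be small and $\Lambda=\log(1/\delta)$. Choose $n\ge2$ such that $\sigma=\sigma_02^{-n}$ is within a factor $2$ of $\delta^{2/3}\Lambda^{-2/5}$. Then $n\asymp\Lambda$, and
\[
a:=y_n^*\asymp\Lambda^{-3/5},\qquad N:=\lfloor c_1a^2/\sigma^2\rfloor\asymp\delta^{-4/3}\Lambda^{-2/5}.
\]
As $\delta\to0$, we have $N\delta\to\infty$ and $N\delta^2\to0$. So we can choose $j\ge1$ with $\varepsilon=2^{-j}\in[C_0/(N\delta),2C_0/(N\delta)]$, and then $\delta\le\varepsilon$. Obtain $b^\delta$ by adding $\delta$ to the coordinate of $b$ that corresponds to $w_j$.

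Let $x\in\cC$. If its weight on the indices $k>N$ is at most $c_1a$, apply Lemma~\ref{l:two} to the modes $n$ and $n-1$. This gives
\[
\|Ax-b\|\ge c_1a\sigma\asymp\delta^{2/3}/\Lambda.
\]
Otherwise, Lemma~\ref{l:scalar} gives
\[
G(x)\ge w_j\ge c_1a\,\frac{\delta}{2\varepsilon}\asymp aN\delta^2\asymp\delta^{2/3}/\Lambda.
\]
In both cases $E(x)\ge c\delta^{2/3}/\Lambda$. \qed

\subsection{Proof of Theorem~\ref{t:repair}}

(i) The activations satisfy (A3). Consider one projection $u'=P_{H_d}u=u+\gamma\lambda Ad$ with $\lambda>0$. Then $\ip{u'}{Ad}=-J^\infty(d)$, so
\[
\|u-u^*\|^2-\|u'-u^*\|^2\ge2\ip{u-u'}{u'-u^*}=2\gamma\lambda\big(J^\infty(d)+\ip{u^*}{Ad}\big).
\]
Sum over the projections that make up $T_k$. Sublinearity gives $J^\infty(d^k)+\ip{u^*}{Ad^k}\le\frac12\Phi_k(u^*)$. By \eqref{e:rec},
\[
G(x^k+d^k)\le G(x^k)+\tfrac12\Phi_k(u^*).
\]
The bound on $G(\widehat X^N)$ follows from convexity and \eqref{e:sum}. Moreover, $v^k-v^{k-1}=\gamma(A(x^k+d^k)-b^\delta)$. Hence $A\widehat X^N-b^\delta=v^N/(\gamma N)$, and \eqref{e:bound} bounds the residual.

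(ii) Put $x^0=0$ and $w^k=\gamma\sum_{j=1}^kr^j$. By induction, $u^{k+1}=w^k+\gamma(Ap^k-b^\delta)$, which means that $(x^{k+1},w^{k+1})=F(p^k,w^k)$. Let
\[
V_k=\tau^{-1}\|x^k-x^*\|^2+\gamma^{-1}\|w^k-u^*\|^2.
\]
From \eqref{e:step} and the hypothesis on $S_k$,
\[
2G(x^{k+1})+V_{k+1}-\gamma\|Ax^{k+1}-b\|^2+\gamma\|r^{k+1}\|^2
\le V_k+\frac{e\delta^2}\tau+2\delta\|w^{k+1}-u^*\|.
\]
Since $\|Ax^{k+1}-b\|^2-\|r^{k+1}\|^2\le2\delta\|x^{k+1}-x^*\|$, this implies
\[
2G(x^{k+1})+V_{k+1}\le V_k+C\delta^2+C\delta\sqrt{V_{k+1}}.
\]
Summing shows that $V=\max_{k\le N}V_k$ satisfies $V\le C(1+N\delta^2+N\delta\sqrt V)$. Thus $V\le C(1+N\delta)^2$, and the same sum gives $\sum_{k=1}^NG(x^k)\le C(1+N\delta)^2$. Both estimates now follow, by convexity and the identity $AX^N-b^\delta=w^N/(\gamma N)$. \qed

\end{document}
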